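\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amssymb,amsfonts}
\usepackage[cmex10]{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{The Downlink Cost of $\alpha$-Perfect Hashing\\ with Independent Receiver Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A minimal $\alpha$-perfect hashing scheme assigns $k$ keys from a large universe to $k$ slots so that, in expectation, at least $\alpha k$ keys have a slot to themselves. In massive random access, the keys are users and the hash function is broadcast to them. In this paper, we study the cost of that broadcast when the users see identical channels with independent noise and share common randomness with the base-station. As a baseline, giving all users the same description takes at least $D(\alpha\|1/e)$ bits per key for $\alpha>1/e$. We present a scheme for the Gaussian channel in which the noise itself distributes some users over the empty slots. At every fixed signal-to-noise ratio (SNR) and every $1/e<\alpha<1$, it needs strictly less capacity per key than this baseline as $k\to\infty$. We then prove lower bounds. At every fixed SNR, the optimal number of channel uses is $\Theta(k/\log\log k)$ for $1/e<\alpha<\alpha_0\approx 0.5236$ and $\Theta(k)$ for $\alpha_0<\alpha<1$. The rate of our scheme has a single-letter formula, and it is optimal for every $\alpha<1$ when first $k$ and then the SNR tend to infinity.
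\end{abstract}

\section{Introduction}

Let $\A$ be a set of $k$ keys from a universe $[n]$. A minimal perfect hash function for $\A$ is a map $h:[n]\to[k]$ which places the keys of $\A$ in distinct slots. Over a large universe, describing such a function takes about $\log(e)$ bits per key \cite{fk,survey}.

The same object serves as a schedule in massive random access \cite{kangyu}. A base-station detects the set $\A$ of active users and broadcasts a hash function. Each active user, knowing only its own identity, evaluates the function to find its transmission slot. More general downlink messages are treated in \cite{say}. Song and Telatar \cite{st} recently introduced $\alpha$-perfect hashing, where only an $\alpha$-proportion of the keys must avoid collisions in expectation. They note that $\alpha=1/e$ requires no description, and they give upper bounds on the optimal number of bits per key $R^*(\alpha)$ for larger $\alpha$.

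For a base-station, the description length matters because it is meant to measure the use of the downlink. This presumes that the hash function should be compressed and then sent with a reliable channel code. In this paper, we drop that presumption and ask how much of a noisy downlink $\alpha$-perfect hashing requires.

It is natural to expect nothing new when all users have the same channel. No user can decode more than another, and if each user were judged only on its own output, the problem would reduce to a single receiver. Collisions, however, depend on several outputs at once, so it matters that the users' noises are independent.

Consider the following example. A public hash function assigns slots to a $\beta$-proportion of the users. The base-station sends the $k$-bit indicator of the slots left empty, uncoded, over a channel which erases all but about $\log(k)$ bits. Each remaining user picks one of the empty slots that it has heard about. Different users hear different bits, so these choices are independent and uniform over the empty slots. The proportion of collision-free users tends to
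\begin{equation}
\label{eq:zero}
 \beta e^{-\beta}+(1-\beta)\exp\left(-(1-\beta)e^{\beta}\right),
\end{equation}
which exceeds $0.52$ at $\beta=0.55$. The total capacity used is $\log(k)$ bits, whereas a common description of $o(k)$ bits cannot improve on $1/e\approx0.37$. We show that this effect also occurs on the Gaussian channel, that it persists for all $1/e<\alpha<1$, and that at high SNR it accounts for the entire gain over separate source and channel coding.

Several ingredients have precedents. Sending leftover keys to empty slots is common in practical hashing \cite{survey}, and the urn distribution of \cite{st} also has two stages, although there both are part of the stored description. Poisson computations similar to our Lemma~\ref{lem:poisson} give the space bounds of \cite{kphf} for slots holding several keys. Hybrid digital-analog codes are known to beat separation for receivers of unequal quality \cite{hda}, and joint requirements on several outputs are the subject of \cite{cpc}. The closest use of independent noise that we know of is \cite{rpk}, where it helps at least one of several receivers to recover a source in a one-shot setting. Discarding unreliable outputs is the idea behind erasure decoding \cite{forney} and postselected communication \cite{jrw}. Finally, the fact that a channel has far more output distributions than decodable messages underlies identification codes \cite{ad}, and our main converse follows \cite{hv} in replacing a distribution by a few samples from it.

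\subsection{Main Results}

Let $p$ be a distribution on $\{0,1,2,\cdots\}$ with mean $\beta\le1$, and let $\pi_\beta$ be the Poisson distribution with the same mean. Note that $p(0)\ge1-\beta$. Define
\begin{align}
 J(p)&=D(p\|\pi_\beta),\\
 s(p)&=p(1)+(1-\beta)\exp\left(-\frac{1-\beta}{p(0)}\right),
\end{align}
where the last term is $0$ if $\beta=1$. For real $\alpha<1$, let
\begin{equation}
\label{eq:R}
 R(\alpha)=\inf\{J(p): s(p)\ge\alpha\}.
\end{equation}
Let $\alpha_0\approx0.5236$ be the maximum of \eqref{eq:zero}, i.e., of $s(\pi_\beta)$, over $\beta\in[0,1]$.

We show that on the Gaussian channel, at every fixed SNR, $R(\alpha)$ bits of capacity per key suffice as $k\to\infty$. Moreover,
\begin{equation}
 R(\alpha)<D(\alpha\|1/e)\le R^*(\alpha),\qquad 1/e<\alpha<1.
\end{equation}
Thus a Gaussian downlink is strictly better than a noiseless one of equal capacity. We prove a converse which matches $R(\alpha)$ for every $\alpha<1$ as the SNR tends to infinity.

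At every fixed SNR, we also identify two phase transitions. The optimal number of channel uses is $0$ for $\alpha\le1/e$, $\Theta(k/\log\log k)$ for $1/e<\alpha<\alpha_0$, and $\Theta(k)$ for $\alpha_0<\alpha<1$. The second threshold is not special to the Gaussian channel. For $n\ge k^2$, no downlink with conditionally independent and identically distributed (i.i.d.) outputs and capacity $o(k)$ achieves any $\alpha>\alpha_0$.

As an example, take $p$ to be Bernoulli with mean
\begin{equation}
\label{eq:lambda}
 \lambda=\frac{\alpha-1/e}{1-1/e}.
\end{equation}
This gives $R(\alpha)\le\lambda\log(e)+(1-\lambda)\log(1-\lambda)$. At $\alpha=0.9$, the right side is below $0.80$, while any stored hash function takes more than $0.89$ bits per key.

We do not determine the exact optimal rate at finite SNR when $\alpha_0<\alpha<1$.

\subsection{Notation}

Boldface letters denote vectors and calligraphic letters denote sets. Information is measured in bits, $\log(\cdot)$ has base $2$, and $(x)^+=\max\{x,0\}$. For numbers $x$ and $y$, $D(x\|y)$ is the divergence between Bernoulli distributions with those means. We write $\Delta_k=\log(2e\sqrt{k})$. Unless stated otherwise, asymptotic notation refers to $k\to\infty$ with $\alpha$ and the SNR fixed. We use the variational inequality
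\begin{equation}
\label{eq:dv}
 \E_p[F]\le D(p\|q)+\log\E_q\left[2^F\right]
\end{equation}
and standard facts from \cite{ct}.

\section{Problem Formulation}

A scheme with $m$ channel uses and SNR $P>0$ consists of common randomness $Z\in\mathcal{Z}$, an encoder
\begin{equation}
 f:\binom{[n]}{k}\times\mathcal{Z}\to\{\mathbf{x}\in\mathbb{R}^m:\|\mathbf{x}\|^2\le mP\},
\end{equation}
and a decoder $g:[n]\times\mathbb{R}^m\times\mathcal{Z}\to[k]$. The distribution of $Z$ does not depend on $\A$. The base-station sends $\mathbf{X}=f(\A,Z)$. User $a\in\A$ receives
\begin{equation}
 \mathbf{Y}_a=\mathbf{X}+\mathbf{W}_a
\end{equation}
and takes slot $g(a,\mathbf{Y}_a,Z)$. The $\mathbf{W}_a$ are standard Gaussian vectors, independent of each other and of $Z$. Decoders may use private randomness, since $Z$ can include a seed for each user which the encoder ignores.

The \emph{load} of a slot is the number of users in $\A$ who take it, and a \emph{singleton} is a slot with load one. Following \cite{st}, a scheme is $\alpha$-perfect if, for every $\A$, the expected number of singletons is at least $\alpha k$. Changing the slot of one user changes the number of singletons by at most two.

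For $\alpha<1$, let $m^*(k,\alpha,P)$ be the least $m$ for which an $\alpha$-perfect scheme exists for every $n\ge k$. The optimal capacity per key is
\begin{equation}
 R_P(\alpha)=\limsup_{k\to\infty}\frac{m^*(k,\alpha,P)}{2k}\log(1+P).
\end{equation}

We also consider \emph{general downlinks}, in which the $\mathbf{Y}_a$ are conditionally i.i.d.\ given $\mathbf{X}$, according to an arbitrary channel. The capacity $C$ of such a downlink is the supremum of $I(\mathbf{X};\mathbf{Y}_a)$ over all admissible inputs, counted over the whole transmission.

In all lower bounds, we take $n\ge k^2$, and we let $\A$ be uniformly random and independent of $Z$.

\section{Hashing with a Common Description}

In this section, we bound what users can achieve when they all act on the same information. This gives the baseline, and it is also the last step of each later converse. For a function $F$ on $\{0,1,2,\cdots\}$ which is bounded from above, let
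\begin{equation}
 \psi(F)=\sup_{\beta\ge0}\,\log\sum_{j\ge0}\pi_\beta(j)2^{F(j)}.
\end{equation}

\begin{lem}
\label{lem:poisson}
Let $n\ge k^2$, let $\A$ be uniform, and let $U$ be jointly distributed with $\A$. For $a\in[n]$ and $b\in[k]$, let $v_{ab}\ge0$ be functions of $U$ with $\sum_b v_{ab}\le1$. Given $(\A,U)$, let each $a\in\A$ independently take slot $b$ with probability $v_{ab}$, and no slot with the remaining probability. Then, the resulting loads $N_1,\cdots,N_k$ satisfy
\begin{equation}
\label{eq:poisson}
 \E\sum_b F(N_b)\le I(\A;U)+k\psi(F)+\Delta_k.
\end{equation}
In particular, if $1/e\le\alpha<1$ and the expected number of singletons is at least $\alpha k$, then
\begin{equation}
\label{eq:common}
 I(\A;U)\ge kD(\alpha\|1/e)-\Delta_k.
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $Q$ be the law of the same experiment when $\A$ and $U$ are made independent. The divergence of the true law from $Q$ is $I(\A;U)$. By \eqref{eq:dv}, it suffices to show that
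\begin{equation}
\label{eq:mgf}
 \E_Q\left[2^{\sum_bF(N_b)}\,\middle|\,U\right]\le2e\sqrt{k}\,2^{k\psi(F)}.
\end{equation}
Fix $U$. Draw a Poisson number of keys, with mean $k$, independently and uniformly from $[n]$, and let each draw choose a slot independently. The loads are then independent Poisson variables, so the expectation of $2^{\sum_bF(N_b)}$ is at most $2^{k\psi(F)}$. Exactly $k$ keys are drawn with probability at least $1/(e\sqrt{k})$, and they are then distinct with probability at least $1/2$. Conditioned on both events, the loads have their law under $Q$. This proves \eqref{eq:mgf}.

For \eqref{eq:common}, let $F(1)=\theta\ge0$ and $F(j)=0$ otherwise. Since $\beta e^{-\beta}$ has maximum $1/e$, we have $\psi(F)=\log(1+(2^\theta-1)/e)$. Now take $2^\theta=\alpha(e-1)/(1-\alpha)$.
\end{IEEEproof}

In the model of \cite{st}, let $U$ consist of $Z$ and the prefix-free description. Then $I(\A;U)$ is at most the expected description length, and hence
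\begin{equation}
\label{eq:baseline}
 R^*(\alpha)\ge D(\alpha\|1/e),\qquad 1/e\le\alpha<1.
\end{equation}
The same bound applies to the capacity per key of a channel on which all users see the same noise realization.

\section{Hashing via Receiver Noise}

In this section, we construct a scheme which beats \eqref{eq:baseline}. We first show how Gaussian noise can be used for sampling. We then study the function $R(\alpha)$ and show that it is achievable.

\subsection{Sampling an Empty Slot}

Gaussian outputs carry no erasure marks. However, among many received symbols, a few are pushed so far from the origin that their phases are very reliable. These play the role of the unerased bits.

\begin{lem}
\label{lem:sample}
Fix $P>0$ and $\delta>0$. There is an encoding of sets $\mathcal{E}\subseteq[k]$ into $(10+o(1))k/\log\log k$ channel uses at SNR $P$, and a randomized decoder, with the following property. Uniformly over $|\mathcal{E}|\ge\delta k$, the decoder's output is within $o(1)$ in total variation of the uniform distribution on $\mathcal{E}$.
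\end{lem}

\begin{IEEEproof}
Let $\ell=\lfloor\frac15\log\log k\rfloor$, $M=2^\ell$ and $K=\lceil k/\ell\rceil$. Split the slots into $K$ groups of size $\ell$, padding the last group with dummy slots outside $\mathcal{E}$. For each group, send the indicator of $\mathcal{E}$ as one of $M$ equally spaced points on the circle of radius $r=\sqrt{2P}$. This takes $2K$ channel uses. The decoder proceeds as follows:
\begin{enumerate}
 \item List the $\ell$ received points of largest magnitude, in decreasing order, and decode each to the nearest phase.
 \item Draw a uniform slot from each of these $\ell$ groups.
 \item Output the first drawn slot in $[k]$ which is decoded as belonging to $\mathcal{E}$, or slot $1$ if there is none.
\end{enumerate}

The magnitude $y$ and phase error $\phi$ of a received point have joint density
\begin{equation}
 \frac{y}{2\pi}\exp\left(-\frac{y^2+r^2}{2}+ry\cos\phi\right),
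\end{equation}
whichever point was sent. In particular, the magnitudes are i.i.d. The listed groups therefore form a uniformly random sequence of $\ell$ distinct groups, which is within $\ell^2/K$ in total variation of an i.i.d.\ uniform sequence.

Each magnitude exceeds $y_0=\sqrt{\ln k}$ with probability at least $k^{-1/2-o(1)}$. Hence, with probability $1-o(1)$, all $\ell$ listed magnitudes exceed $y_0$. Comparing the density on $|\phi|\ge\pi/M$ with that on $|\phi|\le\pi/(2M)$, we see that the probability of a decoding error given $y$ is at most
\begin{equation}
 2M e^{-ry\left(\cos\frac{\pi}{2M}-\cos\frac{\pi}{M}\right)}\le2Me^{-ry/M^2}.
\end{equation}
Since $M\le(\log k)^{1/5}$, we have $2\ell Me^{-ry_0/M^2}\to0$. So all listed groups are decoded correctly with probability $1-o(1)$.

Up to these errors, the decoder performs rejection sampling from $\mathcal{E}$ with $\ell$ independent trials. All trials fail with probability at most $(1-\delta/2)^\ell=o(1)$.
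\end{IEEEproof}

The errors in Lemma~\ref{lem:sample} vanish slowly, and we make no claim about moderate values of $k$.

\subsection{The Rate Function}

For $\theta,\kappa\ge0$ and $j\in\{0,1,2,\cdots\}$, define
\begin{equation}
\label{eq:F}
 F_{\theta,\kappa}(j)=\max_{\mu\ge0}\left\{\theta\Pr(j+N'=1)-\kappa(j+\mu)\right\},
\end{equation}
where $N'\sim\pi_\mu$. This is the value of a slot with load $j$ to which a Poisson number of users may be added, when a singleton earns $\theta$ and each user costs $\kappa$. Explicitly,
\begin{equation}
\label{eq:F0}
 F_{\theta,\kappa}(0)=\max_{0\le\mu\le1}\left\{\theta\mu e^{-\mu}-\kappa\mu\right\},
\end{equation}
$F_{\theta,\kappa}(1)=\theta-\kappa$, and $F_{\theta,\kappa}(j)=-\kappa j$ for $j\ge2$.

\begin{lem}
\label{lem:dual}
For all $\alpha<1$,
\begin{equation}
\label{eq:dual}
 R(\alpha)=\sup_{0\le\kappa\le\theta}\left\{\theta\alpha-\kappa-\psi(F_{\theta,\kappa})\right\}.
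\end{equation}
The function $R$ is convex, continuous, nondecreasing and at most $\log(e)$. It is zero exactly when $\alpha\le\alpha_0$. For $1/e<\alpha<1$, we have $R(\alpha)<D(\alpha\|1/e)$.
\end{lem}

\begin{IEEEproof}
Write $F=F_{\theta,\kappa}$ and $\psi=\psi(F)$, and let $G(\alpha)$ be the right side of \eqref{eq:dual}. Taking $\theta=\kappa=0$ gives $G\ge0$. Taking $\beta=0$ shows that $\psi\ge0$, so the objective is not positive when $\kappa\ge\theta$. Thus $G$ is also the supremum over all $\theta,\kappa\ge0$.

Let $p$ have mean $\beta\le1$. Using $\mu=(1-\beta)/p(0)$ in \eqref{eq:F0}, or $\mu=0$ if $\beta=1$, and then \eqref{eq:dv}, we get
\begin{equation}
 \theta s(p)-\kappa\le\E_p[F]\le J(p)+\psi.
\end{equation}
Hence $G\le R$. The point mass at $1$ shows that $R\le\log(e)$.

For the reverse inequality, we first differentiate $\psi$ at $\theta>0$. Put $z=2^{-\kappa}\beta$, $c_1=2^\theta-1>0$ and $c_0=2^{F(0)}-1\ge0$. Then
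\begin{equation}
 \sum_j\pi_\beta(j)2^{F(j)}=e^{-\beta}\left(e^z+c_1z+c_0\right).
\end{equation}
The derivative in $\beta$ has the sign of
\begin{equation}
 c_1(1-\beta)-(2^\kappa-1)e^z-2^\kappa c_0,
\end{equation}
which is strictly decreasing and is negative for $\beta>1$. So there is a unique maximizer $\beta^*\in[0,1]$. The maximizer $\mu^*$ in \eqref{eq:F0} is also unique, by strict concavity. Let $p(j)=\pi_{\beta^*}(j)2^{F(j)-\psi}$, and let $\beta$ be the mean of $p$. By Danskin's theorem \cite{danskin}, a maximum of a continuously differentiable function over a fixed compact set may be differentiated with the maximizer held fixed, when that maximizer is unique. Therefore
\begin{align}
 \partial_\theta\psi&=p(1)+p(0)\mu^*e^{-\mu^*},\\
 \partial_\kappa\psi&=-\beta-p(0)\mu^*,
\end{align}
where the second derivative is one-sided at $\kappa=0$.

Now suppose that $G(\alpha)>0$. Since $\psi\ge\theta-\kappa-\log(e)$, the objective in \eqref{eq:dual} is at most $\log(e)-\theta(1-\alpha)$. It is also upper semicontinuous, so its supremum is attained, at a point with $0\le\kappa<\theta$. At this point,
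\begin{equation}
 p(1)+p(0)\mu^*e^{-\mu^*}=\alpha,\qquad\beta+p(0)\mu^*\le1,
\end{equation}
with equality in the second relation if $\kappa>0$. As $\mu e^{-\mu}$ is increasing on $[0,1]$, it follows that $s(p)\ge\alpha$. The Poisson law with the same mean as $p$ minimizes the divergence, so
\begin{equation}
 J(p)\le D(p\|\pi_{\beta^*})=\E_p[F]-\psi=\theta\alpha-\kappa-\psi.
\end{equation}
Hence $R(\alpha)=G(\alpha)$ wherever $G(\alpha)>0$.

The function $G$ is convex and finite, and thus continuous. It is positive near $\alpha=1$, because $2^{\psi(F_{\theta,0})}\le1+2^\theta/e+2^{\theta/e}<2^\theta$ for large $\theta$. Both $G$ and $R$ are nondecreasing, so $R=0$ wherever $G=0$. This proves \eqref{eq:dual}.

Clearly $R(\alpha)=0$ for $\alpha\le\alpha_0$. Conversely, suppose that $s(p_i)\ge\alpha$ and $J(p_i)\to0$. Along a subsequence, the means converge to some $\beta\in[0,1]$. Pinsker's inequality then gives $s(p_i)\to s(\pi_\beta)$, so $\alpha\le\alpha_0$.

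Finally, let $1/e<\alpha<1$. Let $p$ be the mixture of the point mass at $1$ and $\pi_1$, with weights $\lambda$ and $1-\lambda$ given by \eqref{eq:lambda}. This is the limiting load distribution of the urn in \cite{st}. It has mean $1$, $p(1)=\alpha$, $p(0)>0$ and $J(p)=D(\alpha\|1/e)$. Let $p_\epsilon$ be the law of the load after each user is deleted independently with probability $\epsilon$. This operation maps $\pi_1$ to $\pi_{1-\epsilon}$, so $J(p_\epsilon)\le J(p)$ by data processing. For small $\epsilon>0$,
\begin{equation}
 s(p_\epsilon)\ge(1-\epsilon)\alpha+\epsilon e^{-\epsilon/p(0)}>\alpha.
\end{equation}
So $R(\alpha')\le D(\alpha\|1/e)$ for some $\alpha'\in(\alpha,1)$. By convexity and $R(0)=0$, we have $R(\alpha)\le\frac{\alpha}{\alpha'}R(\alpha')<D(\alpha\|1/e)$.
\end{IEEEproof}

\subsection{Combining a Common Description with Sampling}

Our scheme first gives every user the same partial hash function $c:[n]\to[k]\cup\{\bot\}$. Users mapped to $\bot$ then use Lemma~\ref{lem:sample} to sample from the slots which $c$ leaves empty on $\A$. In \eqref{eq:R}, $p$ is the distribution of the loads under $c$, $J(p)$ is the cost of describing $c$, and $s(p)$ is the final proportion of singletons.

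\begin{lem}
\label{lem:ach}
For all $P>0$ and $\alpha<1$, we have $R_P(\alpha)\le R(\alpha)$. If $\alpha<\alpha_0$, then $m^*(k,\alpha,P)\le(10+o(1))k/\log\log k$.
\end{lem}

\begin{IEEEproof}
Fix $\epsilon>0$. By the continuity of $R$, there is a $p$ with $s(p)>\alpha$ and $J(p)<R(\alpha)+\epsilon$. Move the far tail of $p$, and a small proportion of its remaining mass, to $0$. This changes $s$ and $J$ arbitrarily little, so we may assume that $p$ has finite support and mean $\beta<1$.

Let $k_j=\lfloor kp(j)\rfloor$ for $j\ge1$, let $k_0=k-\sum_{j\ge1}k_j$, and let $t=k-\sum_jjk_j$. The common randomness contains $2^{\lceil k(J(p)+\epsilon)\rceil}$ independent partial hash functions. Each one maps every key independently to $\bot$ with probability $t/k$, and otherwise to a uniform slot. Call a function \emph{good} if, on $\A$, it has exactly $k_j$ slots of load $j$ for every $j$. For every $n$ and $\A$, a given function is good with probability
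\begin{equation}
 \frac{k!}{\prod_jk_j!}\cdot\frac{k!}{t!\prod_j(j!)^{k_j}}\left(\frac{k-t}{k^2}\right)^{k-t}\left(\frac tk\right)^t.
\end{equation}
By Stirling's formula, this is $2^{-kJ(p)+o(k)}$. So a good function exists with probability $1-o(1)$.

The base-station sends the index of the first good function, using a capacity-achieving code with vanishing maximal error probability. It then sends the set $\mathcal{E}$ of the $k_0$ empty slots as in Lemma~\ref{lem:sample}, which takes $o(k)$ further channel uses. The capacity used is $k(J(p)+\epsilon+o(1))$.

Condition on a codebook which contains a good function. In an ideal system, all users know this function, and the $t$ unassigned users choose independently and uniformly from $\mathcal{E}$. The expected number of singletons is then
\begin{equation}
\label{eq:ideal}
 k_1+t\left(1-1/k_0\right)^{t-1}=ks(p)+o(k).
\end{equation}
In the actual system, the users' choices are independent, and each is within $o(1)$ in total variation of its ideal law. We can therefore couple the two systems so that $o(k)$ users differ in expectation. Since $s(p)>\alpha$, the scheme is $\alpha$-perfect for large $k$. Letting $\epsilon\to0$ proves the first claim.

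If $\alpha<\alpha_0$, choose $\beta\in[0,1]$ with $s(\pi_\beta)>\alpha$. Use a single public partial hash function, drawn as above with $\bot$ having probability $1-\beta$, so that no index is sent. By the bounded differences inequality, the proportions of empty slots, singletons and unassigned users converge in probability to $e^{-\beta}$, $\beta e^{-\beta}$ and $1-\beta$. The same coupling applies, with $p=\pi_\beta$ in \eqref{eq:ideal}.
\end{IEEEproof}

\section{Downlink Bounds for Minimal $\alpha$-Perfect Hashing}

In this section, we prove lower bounds and combine them with Lemma~\ref{lem:ach}. Fix an $\alpha$-perfect scheme with $n\ge k^2$. Given $(\A,Z)$, the users choose their slots independently, with probabilities
\begin{equation}
 w_{ab}=\Pr\left(g(a,\mathbf{Y}_a,Z)=b\mid\A,Z\right).
\end{equation}
All sums over $a$ below run over $\A$.

The $k$ outputs together can reveal far more than the capacity, so applying Lemma~\ref{lem:poisson} to all of them gives too weak a bound. Instead, we show that a bounded number of outputs suffices to estimate the large entries $w_{ab}$. The small entries may depend on $\A$ arbitrarily, but they can only add a nearly Poisson number of users to each slot. This is exactly what \eqref{eq:F} allows.

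\begin{lem}
\label{lem:conv}
Consider an $\alpha$-perfect scheme on a general downlink, with $n\ge k^2$. For an integer $L\ge1$, let $U$ consist of $Z$ and $L$ fresh, conditionally independent outputs $\mathbf{Y}^{(1)},\cdots,\mathbf{Y}^{(L)}$ for the input $\mathbf{X}$. Then,
\begin{equation}
 I(\A;U)\ge kR\left(\alpha-5L^{-1/3}\right)-\Delta_k.
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $\epsilon=L^{-1/3}$ and $\eta=\epsilon/2$. For every $a\in[n]$, let $\hat w_{ab}$ be the proportion of $i\in[L]$ with $g(a,\mathbf{Y}^{(i)},Z)=b$. Define
\begin{equation}
 v_{ab}=(\hat w_{ab}-\eta)^+,\qquad\mu_b=\sum_a\min\{w_{ab},\eta\}.
\end{equation}
The $v_{ab}$ are functions of $U$. Let $N_b$ be the loads which they generate in Lemma~\ref{lem:poisson}, and let $N_b'\sim\pi_{\mu_b}$ be conditionally independent of these given $(\A,U)$. We compare the true load of slot $b$ with $N_b+N_b'$.

Condition on $(\A,Z)$, fix $a\in\A$ and $b$, and drop the subscripts. Put $u=(w-\eta)^+$. We claim that
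\begin{equation}
\label{eq:est}
 \E|v-u|\le2\epsilon w.
\end{equation}
The variable $\hat w$ has mean $w$ and variance at most $w/L$. If $w\ge\eta/2$, then
\begin{equation}
 \E|v-u|\le\sqrt{w/L}\le w\sqrt{2/(\eta L)}=2\epsilon w.
\end{equation}
If $w<\eta/2$, then $u=0$ and
\begin{equation}
 v\le(\hat w-w-\eta/2)^+\le\frac{(\hat w-w)^2}{2\eta},
\end{equation}
whose expectation is at most $\epsilon^2w$. This proves \eqref{eq:est}.

Let $d=\min\{w,\eta\}$, so that $w=u+d$. User $a$ contributes a $\mathrm{Bernoulli}(w)$ variable to the true load. We modify this contribution in three steps.
\begin{enumerate}
 \item Replace it by a sum of independent $\mathrm{Bernoulli}(u)$ and $\mathrm{Bernoulli}(d)$ variables. This costs $2ud$ in total variation.
 \item Replace $\mathrm{Bernoulli}(d)$ by $\pi_d$. This costs at most $d^2$.
 \item Replace $u$ by $v$. This costs $|v-u|$.
\end{enumerate}
Since $2ud+d^2\le2w\eta=\epsilon w$, the expected total cost is at most $3\epsilon w$. Given $(\A,U)$, the contributions of different users are independent, and the modified contributions add up to a variable with the law of $N_b+N_b'$. As $\sum_{a,b}w_{ab}=k$, we obtain
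\begin{align}
 \sum_b\Pr(N_b+N_b'=1)&\ge(\alpha-3\epsilon)k,\\
 \E\sum_b(N_b+\mu_b)&\le(1+2\epsilon)k.
\end{align}
For $0\le\kappa\le\theta$, the definition \eqref{eq:F} now gives
\begin{align}
 \frac1k\E\sum_bF_{\theta,\kappa}(N_b)&\ge\theta(\alpha-3\epsilon)-\kappa(1+2\epsilon)\\
 &\ge\theta(\alpha-5\epsilon)-\kappa.
\end{align}
Apply \eqref{eq:poisson}, take the supremum over $\theta$ and $\kappa$, and use \eqref{eq:dual}.
\end{IEEEproof}

Lemma~\ref{lem:conv} gives nothing for $\alpha<\alpha_0$. In that range, we use the fact that a slot index has only $\log(k)$ bits, which limits its dependence on a small part of the noise.

\begin{lem}
\label{lem:loglog}
Let $n\ge k^2$, $k\ge2$ and $1/e\le\alpha-\epsilon<\alpha<1$, and let $T=\lceil2\epsilon^{-2}\ln k\rceil$. Every $\alpha$-perfect scheme on the Gaussian channel satisfies
\begin{equation}
 \frac m2\log(1+TP)\ge kD(\alpha-\epsilon\|1/e)-\Delta_k.
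\end{equation}
\end{lem}

\begin{IEEEproof}
Write a fresh noise vector as $\mathbf{W}=\mathbf{G}_1+\cdots+\mathbf{G}_T$, where the $\mathbf{G}_i$ are i.i.d.\ centered Gaussian vectors with covariance $\mathbf{I}/T$. Let $B_a=g(a,\mathbf{X}+\mathbf{W},Z)$ and $U=(Z,\mathbf{X}+\mathbf{G}_1)$. The probabilities
\begin{equation}
 v_{ab}=\Pr(B_a=b\mid\A,Z,\mathbf{G}_1)
\end{equation}
are functions of $U$. By the independence and symmetry of the $\mathbf{G}_i$, for each fixed value of $(\A,Z)$,
\begin{equation}
 T\,I(\mathbf{G}_1;B_a)\le I(\mathbf{G}_1,\cdots,\mathbf{G}_T;B_a)\le\log(k).
\end{equation}
By Pinsker's inequality, the expected total variation distance between $(v_{ab})_b$ and $(w_{ab})_b$ is at most $\sqrt{\ln k/(2T)}\le\epsilon/2$. Users who choose according to $v$ therefore produce at least $(\alpha-\epsilon)k$ singletons in expectation. Apply \eqref{eq:common}, noting that $I(\A;U)\le\frac m2\log(1+TP)$.
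\end{IEEEproof}

Lastly, we show that the gain from noise vanishes as $\alpha\to1$.

\begin{lem}
\label{lem:one}
Let $n\ge k^2$ and $0.85\le\alpha<1$. If a general downlink of capacity $C$ admits an $\alpha$-perfect scheme, then
\begin{equation}
 C\ge kD(4\alpha-3\|1/e)-\Delta_k.
\end{equation}
\end{lem}

\begin{IEEEproof}
Condition on $(\A,Z)$ and let $w_b^*=\max_{a\in\A}w_{ab}$. If $w_b^*\le1/2$, then the load of slot $b$ is odd with probability $\frac12\left(1-\prod_a(1-2w_{ab})\right)\le\frac12$. If $w_b^*>1/2$, then conditioning on all users except a maximizing one shows that $b$ is a singleton with probability at most $w_b^*$. In both cases, this probability is at most $(1+w_b^*)/2$. Hence $\E\sum_bw_b^*\ge(2\alpha-1)k$.

Now give all users the same output $\mathbf{Y}$. By a union bound, slot $b$ is then a singleton with probability at least $2w_b^*-\sum_aw_{ab}$. The expected number of singletons is thus at least $(4\alpha-3)k$. Apply \eqref{eq:common} with $U=(Z,\mathbf{Y})$.
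\end{IEEEproof}

We can now state the main results.

\begin{thm}
\label{thm:rate}
Consider minimal $\alpha$-perfect hashing over the Gaussian channel with independent receiver noise. For all $P>0$, $\alpha\in[0,1)$ and integers $L\ge1$,
\begin{equation}
\label{eq:main}
 \frac{\log(1+P)}{\log(1+LP)}R\left(\alpha-5L^{-1/3}\right)\le R_P(\alpha)\le R(\alpha).
\end{equation}
Consequently, for each fixed $\alpha\in[0,1)$, as $P\to\infty$,
\begin{equation}
\label{eq:limit}
 R_P(\alpha)=R(\alpha)-O\left(\frac{\log\log P}{\log P}\right).
\end{equation}
For every $P>0$, we have $R_P(\alpha)<R^*(\alpha)$ when $1/e<\alpha<1$, and $R_P(\alpha)\to\log(e)$ as $\alpha\to1$.
\end{thm}

\begin{IEEEproof}
The upper bound is Lemma~\ref{lem:ach}. For the lower bound, note that the average of the $L$ outputs in Lemma~\ref{lem:conv} is a sufficient statistic for $\mathbf{X}$ and has noise variance $1/L$. Therefore
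\begin{equation}
\label{eq:finite}
 \frac m2\log(1+LP)\ge kR\left(\alpha-5L^{-1/3}\right)-\Delta_k,
\end{equation}
which proves \eqref{eq:main}. The convex function $R$ is locally Lipschitz, so taking $L=\lceil(\log P)^3\rceil$ gives \eqref{eq:limit}. The strict inequality follows from Lemma~\ref{lem:dual} and \eqref{eq:baseline}. The limit as $\alpha\to1$ follows from Lemma~\ref{lem:one} and $R\le\log(e)$.
\end{IEEEproof}

The order of limits in \eqref{eq:limit} matters. If $P$ grows with $k$ so fast that $\log P/\log\log k\to\infty$, then Lemma~\ref{lem:loglog} shows that $D(\alpha\|1/e)-o(1)$ bits of capacity per key are again necessary for $1/e<\alpha<1$.

\begin{thm}
\label{thm:phases}
For each fixed $P>0$ and $\alpha$, as $k\to\infty$,
\begin{equation}
 m^*(k,\alpha,P)=\begin{cases}
 0,&0\le\alpha\le1/e,\\
 \Theta(k/\log\log k),&1/e<\alpha<\alpha_0,\\
 \Theta(k),&\alpha_0<\alpha<1.
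 \end{cases}
\end{equation}
Further, for fixed $\alpha\in(\alpha_0,1)$ and $n\ge k^2$, every general downlink which admits an $\alpha$-perfect scheme has capacity $\Omega(k)$.
\end{thm}

\begin{IEEEproof}
A public uniformly random hash function gives $k(1-1/k)^{k-1}\ge k/e$ singletons in expectation \cite{st}, which settles the first case. The second case follows from Lemmas~\ref{lem:ach} and \ref{lem:loglog}.

If $\alpha>\alpha_0$, fix $L$ with $\alpha-5L^{-1/3}>\alpha_0$. Then $R(\alpha-5L^{-1/3})>0$ by Lemma~\ref{lem:dual}, and the third case follows from \eqref{eq:finite} and Lemma~\ref{lem:ach}. On a general downlink, the conditional independence of the outputs gives $I(\A;U)\le LC$ in Lemma~\ref{lem:conv}, and so $C=\Omega(k)$.
\end{IEEEproof}

\section{Conclusion}

This paper studies the downlink resources needed for minimal $\alpha$-perfect hashing when users receive independently corrupted copies of one broadcast. On the Gaussian channel, for every $1/e<\alpha<1$, the asymptotic capacity per key is strictly less than the space per key needed to store a hash function. As $k$ and then the SNR grow, it is optimal to describe a partial hash function to everyone and let the noise spread the remaining users over the empty slots. Two questions remain open: whether $R_P(\alpha)=R(\alpha)$ at every finite SNR, and the leading constant in the $k/\log\log k$ regime.

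\begin{thebibliography}{15}

\bibitem{fk} M.~L. Fredman and J.~Koml\'os, ``On the size of separating systems and families of perfect hash functions,'' \emph{SIAM J. Algebraic Discrete Methods}, vol.~5, no.~1, pp.~61--68, 1984.

\bibitem{survey} H.-P. Lehmann, T.~Mueller, R.~Pagh, G.~E. Pibiri, P.~Sanders, S.~Vigna, and S.~Walzer, ``Modern minimal perfect hashing: A survey,'' arXiv:2506.06536.

\bibitem{kangyu} J.~Kang and W.~Yu, ``Minimum feedback for collision-free scheduling in massive random access,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~12, pp.~8094--8108, 2021.

\bibitem{say} R.~Song, K.~M. Attiah, and W.~Yu, ``Coded downlink massive random access and a finite de Finetti theorem,'' \emph{IEEE Trans. Inf. Theory}, vol.~71, no.~9, pp.~6932--6949, 2025.

\bibitem{st} R.~Song and E.~Telatar, ``Space upper bounds for $\alpha$-perfect hashing,'' arXiv:2603.15251, 2026.

\bibitem{kphf} R.~Groot Koerkamp, S.~Hermann, P.~Sanders, and S.~Walzer, ``Non-minimal $k$-perfect hashing: Tight lower bounds and an application to fast static hash tables,'' arXiv:2607.07257, 2026.

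\bibitem{hda} U.~Mittal and N.~Phamdo, ``Hybrid digital-analog (HDA) joint source-channel codes for broadcasting and robust communications,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~5, 2002.

\bibitem{cpc} P.~W. Cuff, H.~H. Permuter, and T.~M. Cover, ``Coordination capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, 2010.

\bibitem{rpk} J.~Rowan, B.~Phan, and A.~Khisti, ``One-shot broadcast joint source-channel coding with codebook diversity,'' arXiv:2601.10648, 2026.

\bibitem{forney} G.~D. Forney, Jr., ``Exponential error bounds for erasure, list, and decision feedback schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~14, no.~2, 1968.

\bibitem{jrw} K.~Ji, B.~Regula, and M.~M. Wilde, ``Postselected communication over quantum channels,'' \emph{Int. J. Quantum Inf.}, 2024.

\bibitem{ad} R.~Ahlswede and G.~Dueck, ``Identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, 1989.

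\bibitem{hv} T.~S. Han and S.~Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, 1993.

\bibitem{ct} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{danskin} J.~M. Danskin, ``The theory of max-min, with applications,'' \emph{SIAM J. Appl. Math.}, vol.~14, no.~4, 1966.

\end{thebibliography}

\end{document}
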